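# A dichotomy for bounds consistency of packing constraints with a fixed number of variable classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint solver often reasons only about the smallest and largest value of each variable. For the alldifferent constraint, Hall intervals make this reasoning very fast. Alldifferent is the simplest *packing constraint*: the variables fall into classes, and each value has a rule, closed under removing variables, that lists how many variables of each class may take it together. We determine the complexity of bounds consistency for every set of such rules, when the number of classes is fixed and the rules are listed explicitly. The problem is polynomial if the classes split into independent parts, on each of which the rules are all polymatroids or are all what we call *seesaws* on a common frame. In every other case it is NP-hard. If the domains may have holes, finding a solution is NP-hard unless all the rules are polymatroids. As one application, scheduling unit-time parallel tasks with release dates and deadlines is NP-complete on three processors.

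## 1 Introduction

A constraint solver alternates between making choices and removing values that these choices have ruled out. How much it can afford to remove depends on the constraint. Domain consistency tests every value against the actual domains. Bounds consistency tests only the extreme values, and treats every domain as an interval.

For alldifferent, Régin [14] enforces domain consistency by matching. Puget [12], Mehlhorn and Thiel [11], and López-Ortiz, Quimper, Tromp and van Beek [10] enforce bounds consistency in $O(n\log n)$ time. The last of these papers works by tracking the unused capacity of intervals. Its experiments single out the absence of holes in the domains as the property that makes this approach pay. It is natural to ask how far interval capacities can take us, and for which constraints the absence of holes changes what can be computed efficiently.

Several cases are understood. Both approaches extend to the global cardinality constraint [13, 15], and flows handle certain conjunctions of counting constraints [5]. For two overlapping alldifferent constraints, Kutz et al. [9] show that domain consistency is NP-hard, while Bessiere et al. [3] show that bounds consistency is polynomial. With unboundedly many alldifferent constraints, interval domains are hard even for very simple overlaps [4]. Baptiste and Schieber [1] give a polynomial algorithm for unit-time tasks that need either one processor or all of them. Dürr and Hurand [6] reduce that problem to shortest paths. To our knowledge, tasks of arbitrary size on three processors had not been classified.

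In this paper we classify all constraints that limit, value by value, which combinations of variables may share a value. We assume that there is a fixed number of classes of variables, that the allowed combinations are listed, and that removing a variable never violates a limit. There are exactly two sources of tractability. One is matroid intersection, which does not need intervals. The other is a one-parameter trade of capacity between two groups of classes, which interval capacities control completely. Anything that is not an independent combination of these is NP-hard.

## 2 Background

We begin with the constraints and the computational task, and then describe the two tractable kinds of rule.

Fix a finite set $K$ of *classes*. We identify a class with its unit vector in $\mathbb N^K$. For a vector $x$ and $Y\subseteq K$, write $x(Y)=\sum_{u\in Y}x_u$ and $|x|=x(K)$. A *rule* is a finite nonempty set $F\subseteq\mathbb N^K$ that is closed under decreasing coordinates. We use the following notation.

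- $F/x=\{y\in\mathbb N^K: x+y\in F\}$ is the *contraction* of $F$ by $x\in F$.
- $F|_Y$ is the set of members of $F$ supported in $Y$.
- $\mathrm{cap}_u(F)$ is the largest $m$ with $mu\in F$.
- $F+G=\{x+y:x\in F,\ y\in G\}$, and $zF$ is the sum of $z$ copies of $F$, with $0F=\{0\}$.

**Definition 1 (Packing Constraint)** Let $\mathcal R$ be a set of rules, finite or infinite. An *instance* over $\mathcal R$ has values $1,\dots,d$, an explicitly listed rule $F_t\in\mathcal R$ for each value $t$, and $n$ variables, each with a class and a domain. A *solution* gives each variable a value in its domain so that, for every $t$, the vector counting the variables of each class that take $t$ belongs to $F_t$.

**Example 1** Alldifferent has one class and the rule $\{0,1\}$. Two overlapping alldifferent constraints have a class $u$ of shared variables and classes $v,w$ of private variables. The maximal members of their rule are $u$ and $v+w$. Unit-time tasks on three processors have one class for each size, and the rule $x_1+2x_2+3x_3\le 3$.

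An instance is *bounds consistent* if, after each domain is replaced by the smallest interval containing it, each variable takes each end of its domain in some solution. Let Pack($\mathcal R$) be the problem of deciding whether an instance with interval domains has a solution. Enforcing bounds consistency solves this problem. Conversely, $nd$ calls to it suffice to enforce bounds consistency. Domains are intervals until Section 4.

**Definition 2 (Polymatroid)** A rule $P$ is a *polymatroid* if, whenever $x,y\in P$ and $|x|<|y|$, there is a class $u$ with $x_u<y_u$ and $x+u\in P$.

We use the following standard facts [16, Chapters 41 and 44]. All maximal members of a polymatroid have the same size. A polymatroid is determined by its rank function $\rho(Y)=\max_{x\in P}x(Y)$. A sum of polymatroids is a polymatroid, and the rank functions add. Finally, Rado's theorem states that a family of subsets of a matroid has an independent system of distinct representatives unless some $k$ of the subsets have a union of rank less than $k$. Matroid intersection finds the representatives or such a subfamily in polynomial time.

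**Definition 3 (Seesaw)** A *frame* on $T\subseteq K$ divides $T$ into two nonempty *sides* $K^+$ and $K^-$, divides each side into *pools*, and gives each pool $Y$ an integer *step* $\delta_Y\ge1$. Let $B^+$ be the set of vectors supported in $K^+$ with $x(Y)\le\delta_Y$ for each pool $Y$, and define $B^-$ likewise. A *seesaw* on this frame is a rule

$$\bigcup_{z=0}^{c}\Big[(P^++zB^+)+(P^-+(c-z)B^-)\Big],\tag{1}$$

where $c\ge0$, and each of $P^+$ and $P^-$ is a sum of polymatroids, one supported in each pool of its side.

Raising $z$ by one gives every pool on one side another step of capacity, and takes a step from every pool on the other side.

**Example 2** Suppose a class $u$ uses $a_v\ge1$ units of a resource for each other class $v$, so that the rule of value $t$ is $a_vx_u+x_v\le b_{v,t}$ for all $v\ne u$. These rules are seesaws on one frame. Its pools are single classes, with $K^+=\{u\}$, step $1$ for $u$, and step $a_v$ for $v$. This example includes the tractable problems of [1] and [3].

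## 3 Our result

This section proves the following theorem.

**Theorem 1 (Dichotomy)** *Let $\mathcal R$ be a set of rules on a fixed finite set $K$ of classes. Suppose $K$ has a partition $T_1,\dots,T_k$ such that:*

*(i) $F=F|_{T_1}+\dots+F|_{T_k}$ for every $F\in\mathcal R$;*

*(ii) for each $i$, the rules $F|_{T_i}$ with $F\in\mathcal R$ are all polymatroids, or are all seesaws on one frame.*

*Then bounds consistency can be enforced in polynomial time. If there is no such partition, then Pack($\mathcal R'$) is NP-complete for some finite $\mathcal R'\subseteq\mathcal R$.*

We first give the algorithm. We then identify two obstructions that imply NP-hardness, and show that rules avoiding both have the stated form.

### 3.1 Propagating seesaws

By (i), the parts can be solved separately. The next lemma is the form of Hall's condition that we need.

**Lemma 1 (Interval)** *Let $P_1,\dots,P_d$ be polymatroids on a set $Y$ of classes, and let $\Delta=\{x\in\mathbb N^Y:|x|\le1\}$. Consider an instance on these classes with rules $P_t+m_t\Delta$. In time polynomial in its size we can find either a solution, or an interval $I$ with the following property. The instance remains unsolvable when $m$ is replaced by any $m'$ with $\sum_{t\in I}m'_t\le\sum_{t\in I}m_t$.*

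**Proof:** For each value $t$ and class $u$, create $\mathrm{cap}_u(P_t)+m_t$ elements. Call a set of elements independent if its count vector at each value obeys that value's rule. This is a matroid by Definition 2. Give each variable the elements of its class at the values in its domain. Solutions correspond to independent systems of distinct representatives.

If there is none, Rado's theorem provides a set $X$ of variables with

$$|X|>\sum_{t\in D}\big(\rho_t(Y_t)+m_t\big).$$

Here $D$ is the union of their domains, $\rho_t$ is the rank function of $P_t$, and $Y_t$ is the set of classes of the variables in $X$ whose domain contains $t$. Both sides add over the maximal intervals of $D$, so we may assume that $D$ is an interval $I$. The same variables exceed the available capacity for each of the stated $m'$. ∎

Taking $m=0$ solves a polymatroid part. For a seesaw part, the data in (1) can be read from each listed rule $F$. The distinct sets $(F/x)|_{K^-}$ with $x\in F|_{K^+}$ number $c+1$, and the smallest is $P^-$. We find $P^+$ symmetrically.

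It remains to choose $z_t\in[0,c_t]$ for each value. Once these numbers are chosen, the pools are independent. Each is an instance of Lemma 1, with $m_t=\delta_Yz_t$ on $K^+$ and $m_t=\delta_Y(c_t-z_t)$ on $K^-$. As in [3, 6], we work with prefix sums. The algorithm is shown in Figure 1.

```
E = { 0 <= Z[t] - Z[t-1] <= c[t] : t = 1..d }
while (E has an integer solution Z) {
  z[t] = Z[t] - Z[t-1] for t = 1..d
  apply Lemma 1 to every pool
  if (every pool is solved) return Success
  Y = an unsolved pool, [a,b] = its interval
  s = z[a] + ... + z[b]
  if (Y is in K+) add Z[b] - Z[a-1] >= s+1 to E
  else            add Z[b] - Z[a-1] <= s-1 to E
}
return Failure
```

Figure 1: Algorithm for seesaws on a common frame.

By Lemma 1, every added inequality holds for every choice of $z$ that admits a solution. Each is new, since the current $Z$ violates it. Hence there are $O(d^2(1+\sum_tc_t))$ iterations. The system `E` consists of integer difference constraints and is solved by shortest paths. This proves the first half of Theorem 1.

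### 3.2 Two obstructions

Let $\mathcal C$ be the set of all contractions of rules in $\mathcal R$. A value with rule $F/x$ is simulated by a value with rule $F$ and some variables fixed to it. We therefore use rules from $\mathcal C$ for the rest of Section 3. We say that $\mathcal R$ is *hard* if Pack is NP-hard for a finite subset of it. Membership in NP is clear.

An *extension* of an instance is a solution together with extra items, called *tokens*, placed on the values without violating the rules. A $u$-token counts like a variable of class $u$. A *cut* is a gap between consecutive values.

Fix two distinct classes $u,v$ for the tokens. A *demand* asks that an interval hold at least a given number of tokens of one class. A *tile* is an instance with demands that some extension meets, in which demands of the same class are nested or disjoint. Among the extensions that meet the demands, those that maximize the number of $u$-tokens, and then the number of $v$-tokens, are *perfect*. A cut is *free* for a class if it splits no demand of that class.

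Two kinds of tile suffice for hardness.

- A *link* has a free cut for each of the two classes. Count the tokens of each class to the left of its cut. Over the perfect extensions, this pair of numbers takes exactly two values, and they differ in both coordinates.
- A *dial* has two cuts that are free for one class, called the *main* class. Over the perfect extensions, the numbers of main tokens to the left of the first and second cut range over exactly the pairs
$$(m+ap,\ m'+ap+a'q),\qquad p,q\in\{0,1\},$$
for some constants $m,m'$ and $0<a<a'$.

**Lemma 2 (Layout)** *If there are a link and a dial for $u,v$, then $\mathcal R$ is hard.*

**Proof:** We build logical gates and arrange them to represent a planar formula.

*Ports and wires.* A *port* of a tile consists of a class, a cut free for it, a direction (left or right), and a *level* $\lambda$. Its count is the number of tokens of that class on that side of the cut. It is *on* if the count exceeds $\lambda$. We require that no left port lie to the right of a right port of the same class. A *gate* is a tile with ports such that:

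- no perfect extension has all ports on;
- for each port, some perfect extension has that port exactly at its level and all other ports on.

Suppose gates are placed in a row. A *wire* joins a right port to a left port of the same class in a later gate. It is a demand on the interval between their cuts. It asks for the sum of the two levels, plus one, plus the perfect totals of the gates in between. When all gates are extended perfectly, a wire forces one of its ends to be on. It is satisfied if one end is on and the other is at least at its level.

Demanding that one port of a gate be on leaves a gate on the other ports. Wiring two adjacent gates together also leaves a gate on the other ports. Indeed, if all of these were on, neither end of the wire would be. To put one of them at its level, choose the corresponding extension of its own gate, and put the wired port of the other gate at its level. In each use below, the remaining cuts stay free and correctly ordered.

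*The gates.* A link, with a left and a right main port at its main cut, is a gate. Each level is the smaller of the two possible counts. We call this the *variable gate*.

A dial is a gate with three main ports. Put a left port of level $m$ at the first cut, and a left port of level $m'+a$ at the second. Put a right port at the second cut, whose level is its count when $p=q=1$. These ports are on when $p=1$, when $q=1$, and when $pq=0$, respectively. The states $(0,1)$, $(1,0)$ and $(1,1)$ put them at their levels in turn.

Demanding the third port gives a gate $N$ with two left ports. Wiring the right port of another dial to the first port of $N$ gives a *clause gate*, with three left main ports.

We also need a *shift gate*, with a left main port and a right port of the other class. If the two numbers of the link rise together, the link is such a gate. Otherwise the link is a gate with one right port of each class, and we wire its main port to the first port of $N$. Reversing the order of the values gives the mirror image of any gate.

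*The layout.* De Berg and Khosravi [2] prove that satisfiability is NP-complete for the following formulas, given with a drawing. Each clause has at most three literals, all positive or all negative. After a quarter turn of their drawing, variables and clauses are disjoint vertical segments, with the variables on one vertical line. Positive clauses lie to its left and negative clauses to its right. Horizontal *legs* join clauses to their variables without crossings. By doubling legs, we give each clause exactly three.

Sweep the drawing from left to right. Keep the legs that meet the sweep line in a list ordered by height, with a marker in the list. Each listed leg has a pending right port. It is of the main class below the marker, and of the other class above it. On either side, legs closer to the marker have more recent ports.

To move the marker past a leg, append a shift gate or its mirror image. Wire the pending port to its left port, and make its right port pending.

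The legs ending at a segment are consecutive in the list. To process the segment, move the marker just above them, or to the segment's height if there are none. Append a variable gate for a variable, a clause gate for a negative clause, or a mirrored clause gate for a positive clause. Wire the ending legs, from top to bottom, to its left ports from left to right. Give its right ports, from left to right, to the starting legs from bottom to top, and leave the marker just above those legs. A variable gate uses the same port for all legs on one side.

Every wire closes the most recent pending port of its class. Thus demands of one class are nested or disjoint. There are quadratically many gates. Finally, demand on the whole row the sum of the perfect totals of each class. The demand for $u$, followed by the demand for $v$, forces every gate to be perfect.

*Correctness.* Suppose the demands are met. Call a variable true if the left port of its gate is on. A positive clause has a port that is not on. Along that leg, each subsequent gate has its left port on and its right port not on. So the leg reaches a true variable. Symmetrically, each negative clause has a leg to a false variable.

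Conversely, take a satisfying assignment. In the gate of a true variable, and in all shifts on its legs, put the left port on and the right port at its level. Do the reverse for a false variable. In each clause, put the port of one satisfying literal at its level and the others on. This meets all demands.

*Removing the demands.* Process the demands in order of increasing length. For a demand on $I$, add variables of its class with domain $I$, until the added variables of that class with domains inside $I$ are at least as many as it asks for. A solution of the resulting instance meets the demands, with the added variables as tokens. Conversely, given an extension meeting the demands, we can assign the added variables to distinct tokens in the same order. This succeeds because every earlier domain of the class is inside $I$ or disjoint from it. ∎

The first obstruction is an instance in which the position of one class affects the room left for another.

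**Definition 4 (Switch)** An instance with a cut is a *switch controlled by $u$* if:

(i) the maximum number $U$ of $u$-tokens in an extension is positive;

(ii) whenever there are $U$ of them they all lie on one side of the cut, and both sides occur;

(iii) for some class $v\neq u$, the largest number of $v$-tokens that can accompany them is different for the two sides.

**Lemma 3 (Switch)** *If there is a switch, then $\mathcal R$ is hard.*

**Proof:** Let the two numbers in (iii) be $\gamma_0$ and $\gamma_0+\gamma$, with $\gamma>0$. Place copies of the switch and its mirror image in a row, each holding $U$ $u$-tokens. Let $p_i=1$ if those of copy $i$ are on the left, and $p_i=0$ otherwise. One orientation, written $+$, admits $\gamma_0+\gamma p_i$ $v$-tokens. The other, written $-$, admits $\gamma_0+\gamma(1-p_i)$. For $i<j$, demanding $(j-i)U$ $u$-tokens between the cuts of copies $i$ and $j$ says that $p_i\le p_j$.

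Take the row $+\,-$ with the demand $p_1\le p_2$. The number of $v$-tokens can reach its maximum exactly when $p_1=p_2$. This is a link, using the cut of the first copy for $u$ and the gap between the copies for $v$.

Take the row $+\,+\,+\,-\,-\,-$ with the demands $p_1\le p_6$ and $p_2\le p_3\le p_4\le p_5$. The maximum is reached exactly when $p_1=p_6$ and $p_2=p_3=p_4=p_5$. The gaps after the first and third copies make this a dial with main class $v$, $a=\gamma$ and $a'=2\gamma$. Now apply Lemma 2. ∎

**Example 3** Take items of sizes 1, 2 and 3, and three values with capacities 2, 3 and 3. One item of size 1 has domain $[1,2]$, and two more have domain $[2,3]$. Exactly one token of size 3 fits. If it takes value 2, no token of size 2 fits. If it takes value 3, one does. This is a switch.

Two classes $u,v$, possibly equal, are *compatible* in $F$ if $u+v\in F$. Two distinct classes *conflict* in $F$ if $u,v\in F$ and they are not compatible. The second obstruction is a pair of classes that displace each other in two different quantities.

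**Lemma 4 (Rates)** *Let $u,v$ conflict in both $F$ and $F'$. Let their capacities be $(\alpha,\beta)$ in $F$ and $(\alpha',\beta')$ in $F'$. If these pairs differ, then $\mathcal R$ is hard.*

**Proof:** If $\alpha=\alpha'$, take two values with rules $F,F'$ and one $v$-variable with domain $[1,2]$. This is a switch controlled by $u$, since the two sides admit $\beta'-1$ and $\beta-1$ $v$-tokens. The case $\beta=\beta'$ is symmetric. So assume $\alpha<\alpha'$ and $\beta\ne\beta'$.

One of the rules has $v$-capacity at least 2. Two values with that rule, and one $v$-variable with domain $[1,2]$, form a link.

For a dial, take four values with rules $F,F',F',F$. Add one $v$-variable with domain $[2,3]$, and $\beta'$ more with domain $[1,4]$. At most one inner value holds $u$-tokens. If neither does, there are at most $2\alpha<\alpha+\alpha'$ of them. If one does, an outer value must hold a variable. So a perfect extension fills one inner and one outer value with $u$-tokens. All four choices are possible, each with $\beta-1$ $v$-tokens. The cuts after values 1 and 2 give a dial with $a=\alpha$ and $a'=\alpha'$. ∎

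### 3.3 Finding the frame

From now on we assume that there is no switch, and that any two classes have the same capacities in all rules in which they conflict. We refer to the second assumption as *constant rates*. By Lemmas 3 and 4, it remains to derive the partition of Theorem 1 from these assumptions.

**Lemma 5 (Exchange)** *Let $u,v$ conflict in $F$ and in $G$, and let $\alpha=\mathrm{cap}_u(F)=\mathrm{cap}_u(G)$. For every class $w$,*

$$\mathrm{cap}_w(F/v)-\mathrm{cap}_w(F/\alpha u)=\mathrm{cap}_w(G/v)-\mathrm{cap}_w(G/\alpha u).\tag{2}$$

*In particular, if $w$ is compatible with $v$ but not with $u$ in $F$, then it is compatible with $v$ in $G$.*

**Proof:** For $w=u$ all terms vanish. Otherwise take two values with rules $F,G$ and one $v$-variable with domain $[1,2]$. If (2) fails, this is a switch controlled by $u$. ∎

Call $u,v$ *parallel* if they conflict in some rule $F$ with $F/u=F/v$. Then $\alpha=1$. By (2), parallel classes are compatible with the same classes in every rule in which they conflict.

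A rule is *clean* for $u,v$ if they conflict in it and no class is compatible with both. If $w$ is compatible with both, the conflict persists after contracting $w$. Hence every rule in which $u,v$ conflict has a clean contraction.

The *components* of $F$ are those of the compatibility graph on the classes that belong to $F$. Every member of $F$ is supported in one component. A component is *trivial* if it is a single class that is not compatible with itself.

**Lemma 6 (Splitting)** *If $F$ is clean for $u,v$, then $u$ and $v$ lie in different components.*

**Proof:** It suffices to show that $F$ is clean for $w,v$ whenever $w$ is compatible with $u$. Certainly $w,v$ conflict. Suppose $k$ is compatible with both. Then they also conflict in $F/k$. In $F$, the class $u$ is compatible with $w$ but not with $v$. By Lemma 5 it is compatible with $w$ in $F/k$. Thus $k$ is compatible with both $u$ and $v$ in $F$, a contradiction. ∎

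Call a rule *basic* if it has at least two components, not all trivial.

**Lemma 7 (Frame)** *A basic rule equals $B^+\cup B^-$ for some frame. Each side is either a nontrivial component, or a single pool of step 1 consisting of all the trivial components.*

**Proof:** Let $F$ be basic. We first show that two nontrivial components leave no room for a third component. Suppose $u+u'$ and $v+v'$ are members of $F$ in two different components, and $w$ lies in a third. Take four values with rule $F$. Add variables of classes $u,v,v',u'$ with domains $[1,2]$, $[1,2]$, $[2,3]$, $[2,4]$, respectively.

The first two variables occupy values 1 and 2. Tokens of class $w$ cannot occupy both 3 and 4, since $u'$ and $v'$ cannot share value 2. If they occupy 3, then $v,v'$ take 2, $u$ takes 1 and $u'$ takes 4. This leaves room for $\mathrm{cap}_v(F/(v+v'))$ $v$-tokens. If they occupy 4, we may put $v$ on 1, $u,u'$ on 2 and $v'$ on 3. Value 3 alone then admits one more $v$-token than before. This is a switch, which proves the claim.

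It remains to divide a nontrivial component $A$ into pools. Let $X$ be the set of nonzero members of $F|_A$. For $w\in A$ and $x\in X$, put $f_w(x)=\mathrm{cap}_w(F/x)$.

Suppose $u\in A$, $x,y\in X$ and $x+u,\ y+u\in F$. Take three values with rules $F/x,F,F$. Add a $u$-variable with domain $[1,2]$, and variables with count vector $y$ and domain $[2,3]$. Tokens of a class from another component can occupy value 2 or value 3, but not both. The first choice leaves room for exactly $f_w(x+u)+f_w(y)$ $w$-tokens. The second leaves room for at least $f_w(x)+f_w(y+u)$. There is no switch, so

$$f_w(x)-f_w(x+u)\le f_w(y)-f_w(y+u).$$

By symmetry, equality holds. Denote the common difference by $\mu(w,u)\ge0$. It is defined for every $u\in A$ because $A$ is nontrivial, and $\mu(u,u)=1$.

Suppose $\mu(w,u)>0$. Adding $u$ as often as possible shows that $f_w\ge f_u$ on $X$. Now start from some $x\in X$ with $f_u(x)>0$, and add $w$ as often as possible. Then $f_w$ reaches zero, so $f_u$ does too. Hence $\mu(u,w)>0$, and therefore $f_w=f_u$. Conversely, $f_w=f_u$ implies $\mu(w,u)=1$.

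Put two classes in one pool when their functions agree. If $w$ is in the pool $Y$, then $f_w(x)+x(Y)$ is unchanged by unit steps within $X$. Such steps connect $X$, since $A$ is a component. So this quantity is a constant $\delta_Y\ge1$. For $x\in X$ we thus have $x+w\in F$ exactly when $x(Y)<\delta_Y$. By induction on $|x|$, the inequalities $x(Y)\le\delta_Y$ describe $F|_A$. ∎

We call a side trivial if its components are trivial. Classes on different sides are *opposite*. Distinct classes $u,w$ in one pool $Y$ are parallel, as contracting $(\delta_Y-1)u$ shows. Opposite classes are not parallel, since one of them is compatible with a class with which the other is not.

The next two lemmas show that one basic rule determines all conflicts involving its classes.

**Lemma 8 (Presence)** *Let $S$ be basic, and let $u\in S$ be a class. Suppose $u$ conflicts in $F$ with a class $w$ outside its pool in $S$. Then $F$ contains some class opposite to $u$ in $S$. If the side of $u$ is nontrivial, then $F$ contains all of them.*

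**Proof:** Suppose the side of $u$ is nontrivial, and some opposite class $v$ is not in $F$. Choose $k$ with $u+k\in S$. Take three values with rules $F,S,S$, a $u$-variable with domain $[1,2]$, and a $k$-variable with domain $[2,3]$. Tokens of class $v$ can occupy value 2 or value 3, but not both. In the first case the $u$-variable takes 1, and excludes $w$ from it. In the second case it can join the $k$-variable, leaving value 1 to $w$. This costs $w$ nothing elsewhere, since $\mathrm{cap}_w(S/(u+k))=\mathrm{cap}_w(S/k)$. So we have a switch.

Now suppose the side of $u$ is trivial, and $F$ contains no opposite class. Then $w\notin S$. Choose $j+k\in S$ on the opposite side. Take five values with rules $S,F,S,S,F$. Add $u$-variables with domains $[2,3]$ and $[4,5]$, a $j$-variable with domain $[1,3]$, and a $k$-variable with domain $[3,4]$.

Tokens of class $w$ cannot occupy both 2 and 5, as the $k$-variable would have no value left. If they occupy 2, the $u$-variables take 3 and 5, $k$ takes 4, and $j$ takes 1. This leaves room for $\mathrm{cap}_u(F)-1$ $u$-tokens. If they occupy 5, the $u$-variables can take 2 and 4, while $j,k$ share 3. Value 1 then admits one further $u$-token. Again we have a switch. ∎

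**Lemma 9 (Uniqueness)** *Let $S$ be basic, and let $u\in S$ be a class. If $F$ is clean for $u,w$, and $w$ is outside the pool of $u$ in $S$, then $F=S$ and $w$ is opposite to $u$.*

**Proof:** By Lemma 8, $F$ contains a class $v$ that is opposite to $u$ in $S$.

Suppose $u,v$ are compatible in $F$. By Lemma 6, $F$ is basic, with $u,v$ on a nontrivial side and $w$ on the other. Since $u,v$ are not parallel, they are in different pools of $F$. Lemma 8, with $F$ and $S$ interchanged, gives $w\in S$. Write $\{u,v\}=\{j,k\}$, where $j$ is opposite to $w$ in $S$. Then $j,w$ conflict in both rules. In $F$, the class $k$ is compatible with $j$ but not with $w$. By Lemma 5, $j,k$ are compatible in $S$, a contradiction.

So $u,v$ conflict in $F$. They are not both trivial components of $F$, since they are not parallel. Hence $F$ is basic. They are not in one pool either, so they are opposite in $F$ as well as in $S$.

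By Lemma 5, a class compatible with $u$ in one of the two rules is compatible with $u$ in the other. It is then opposite to $v$ in both. Repeating this argument, the component of $u$ is the same in both rules, and is trivial in both or in neither. The same holds for $v$. At least one of these components is nontrivial, and so is a common side. Lemma 8, applied to that side in both directions, shows that the other sides agree too.

A trivial side is one pool in both rules. On a nontrivial side, take two distinct classes in one pool $Y$ of $F$. There is a nonzero $x\in F$ on this side with $x(Y)=\delta_Y-1$. The two classes conflict in $F/x$, which contains no opposite class. By Lemma 8 they are in one pool of $S$. The converse is symmetric.

Finally, the step of a pool is the capacity of any of its classes, so the steps agree by constant rates. Thus $F=S$. As $w$ conflicts with $u$ in $S$ and is outside its pool, it is opposite to $u$. ∎

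### 3.4 Recovering the rules

We use the following well-known local test for polymatroids.

**Lemma 10 (Fork)** *A rule that is not a polymatroid has a contraction in which some class $u$ conflicts with both of two compatible classes $j,k$, where possibly $j=k$.*

**Proof:** Choose $x,y\in F$ violating Definition 2, with $\sum_w\max(x_w-y_w,0)$ as small as possible. Some class $u$ has $x_u>y_u$. By minimality, $x-u$ can be augmented twice from $y$. This gives $x-u+j+k\in F$ with $x_j<y_j$ and $x_k<y_k$. Since $x+j,\ x+k\notin F$, the contraction $F/(x-u)$ is as required. ∎

In this situation $u,j$ are not parallel. Consequently, if every pair of classes in $Y$ that conflicts in some rule is parallel, then $F|_Y$ is a polymatroid for every $F\in\mathcal C$.

Form a graph on $K$ by joining two classes if they conflict in some rule of $\mathcal C$. Let $T_1,\dots,T_k$ be its connected parts. If $x$ is a minimal vector outside $F$, then any two distinct classes $u,v$ in its support conflict in $F/(x-u-v)$. Each such $x$ is therefore supported in one part. This proves condition (i).

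Fix a part $T$. If all its edges join parallel classes, its rules are polymatroids. Otherwise, take a clean rule $S$ for an edge that is not parallel. Its ends are not both trivial components, so $S$ is basic. The classes of $S$ are connected in our graph, and by Lemma 9 no edge leaves them. So $S=B^+\cup B^-$ for a frame on $T$.

By Lemma 9, no edge joins different pools of one side. Classes within a pool are parallel. Hence the restriction of any rule of $\mathcal C$ to one side is a sum of polymatroids, one on each pool.

Fix $F\in\mathcal R$. For $x\in F|_{K^+}$, let $Q(x)=(F/x)|_{K^-}$ be the room that $x$ leaves on the other side.

**Lemma 11 (Step)** *If $u\in K^+$ and $x+u\in F|_{K^+}$, then either $Q(x)=Q(x+u)$ or $Q(x)=Q(x+u)+B^-$.*

**Proof:** Suppose $u$ conflicts in a rule $G$ with a class $v$ in a pool $Y\subseteq K^-$. Comparing $G$ with $S$, constant rates give $\mathrm{cap}_v(G)=\delta_Y$. For $w\in K^-$, Lemma 5 gives

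$$\mathrm{cap}_w(G/\delta_Yv)=\mathrm{cap}_w(G/u)+\mathrm{cap}_w(S/\delta_Yv).\tag{3}$$

The last term is zero when $w\in Y$.

We first show that $Q(x)\subseteq Q(x+u)+B^-$. Write a member of $Q(x)$ as $y+r$, where $y$ is maximal among the vectors below it in $Q(x+u)$. In $G=F/(x+y)$, every class in the support of $r$ conflicts with $u$. Suppose $r(Y)>\delta_Y$ for some pool, and choose $v\in Y$ in that support. Since $G|_Y$ is a polymatroid, $\delta_Yv$ can be augmented by some $w\in Y$ in the support of $r$. By (3), $w$ is compatible with $u$ in $G$, a contradiction. Thus $r\in B^-$.

Now suppose $Q(x)\ne Q(x+u)$. Then there are $v\in K^-$ and $y\in Q(x+u)$ such that $u,v$ conflict in $G=F/(x+y)$. Choose $y$ maximal with this property. By (3), any $w\in K^-$ compatible with $u$ in $G$ would also be compatible with $v$, and we could enlarge $y$. So $y$ is maximal in $Q(x+u)$, while $y+v\in Q(x)$.

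Both sets are polymatroids. It follows that every maximal $y'\in Q(x+u)$ can be augmented in $Q(x)$ by some class $v'$. Then $u,v'$ conflict in $F/(x+y')$. By Lemma 9, this rule has $S$ as a contraction, and so contains $B^-$. Hence $y'+B^-\subseteq Q(x)$, which gives the reverse inclusion. ∎

Building $x$ one unit at a time, we obtain $Q(0)=Q(x)+z(x)B^-$ for an integer $z(x)\ge0$. Since rank functions add, $z(x)$ and $Q(x)$ determine each other. Let $c$ be the largest value of $z(x)$, and let $P^-$ be the corresponding set $Q(x)$. Every value from $0$ to $c$ occurs on the way to it. Therefore

$$Q(x)=P^-+(c-z(x))B^-.$$

In the same way, the distinct sets $(F/y)|_{K^+}$ with $y\in F|_{K^-}$ form a chain $P^+,\ P^++B^+,\ \dots,\ P^++c'B^+$.

On the other hand, $(F/y)|_{K^+}=\{x:z(x)\le c-i\}$, where $i$ is least with $y\in P^-+iB^-$. Every $i$ from $0$ to $c$ occurs, and the resulting $c+1$ sets are distinct. Comparing the two descriptions gives $c'=c$ and $\{x:z(x)\le z\}=P^++zB^+$ for $0\le z\le c$. Thus $F|_T$ has the form (1). The frame does not depend on $F$, so condition (ii) holds. This completes the proof of Theorem 1. ∎

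## 4 Applications

We first consider two classes, where the classification is especially simple. List the maximal members of each rule in order of their first coordinate.

**Corollary 1 (Two Classes)** *If all differences between consecutive maximal members, over all rules of $\mathcal R$, are the same vector, then bounds consistency is polynomial. Otherwise it is NP-hard.*

**Proof:** If the common difference is $(\alpha,-\beta)$, the rules are seesaws with steps $\alpha$ and $\beta$. If no rule has two maximal members, any steps will do. In general, contracting the coordinatewise minimum of two consecutive maximal members with difference $(\alpha,-\beta)$ gives a conflict with capacities $(\alpha,\beta)$. So Lemma 4 applies when two differences disagree. ∎

For example, bins of capacity 6 with items of sizes 2 and 3 have the maximal loads $(0,2)$, $(1,1)$ and $(3,0)$. Packing such items, each into a given interval of bins, is NP-complete.

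We next consider unit-time tasks with integer release dates, deadlines and start times.

**Corollary 2 (Scheduling)** *(i) Suppose each task needs a given number of the $m$ processors simultaneously. Feasibility is polynomial for $m\le2$ and NP-complete for every fixed $m\ge3$.*

*(ii) Suppose a single machine runs up to $b$ tasks at a time, all from the same one of $k$ families, where $k$ and $b\ge2$ are fixed. Feasibility is polynomial for $k\le2$ and NP-complete for $k\ge3$.*

**Proof:** Each window can be shortened to at most its first $n$ start times, since the other tasks cannot occupy all of these. Thus $n^2$ values suffice. The polynomial cases are polymatroids or seesaws; that of (i) is due to [1]. Hardness in (i) follows from Example 3, with tasks of size 1 fixed in place to lower the capacities. In (ii) the rule has $k$ nontrivial components, and for $k\ge3$ the proof of Lemma 7 exhibits a switch. ∎

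Finally, we return to holes. The following comparison uses a standard reduction. Closely related hardness results appear in [7, 9].

**Proposition 1 (Holes)** *With arbitrary domains, deciding whether an instance over $\mathcal R$ has a solution is polynomial if every rule is a polymatroid, and NP-hard otherwise.*

**Proof:** The matroid intersection in Lemma 1 does not need intervals to find a solution. For hardness, take the contraction and the classes $u,j,k$ of Lemma 10, and let $\alpha$ be the capacity of $u$ in it.

We reduce from three-dimensional matching [8], assuming that every element occurs in a triple. Create a value with this rule for each triple. For an element of the first set that occurs in $m$ triples, add $\alpha(m-1)$ variables of class $u$. Add a $j$-variable for each element of the second set, and a $k$-variable for each element of the third. Each domain consists of the triples containing the element.

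For each element of the first set, the $u$-variables leave at most one of its triples unoccupied. The unoccupied triples must cover the other two sets, so they form a perfect matching. Conversely, every perfect matching gives a solution. ∎

Thus, unless P = NP, the absence of holes turns an intractable packing constraint into a tractable one exactly when the partition of Theorem 1 exists and some rule is not a polymatroid.

## 5 Conclusions

We classified bounds consistency for all explicitly listed, downward closed rules on a fixed number of classes. Beyond matroid intersection, the only tractable structure is a seesaw, and interval capacities suffice to solve it. Every other set of rules contains one of two obstructions, each visible on at most five values.

Our algorithm is polynomial but far from the speed of the alldifferent propagators, and we have not implemented it. We leave open the best running time for seesaws. We also leave open the classification of rules that impose lower limits on the use of a value.
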